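# Global Analysis of the Formation Problem for a Ring of Robots with Intermittent Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three robots that regulate their distances along a directed cycle by the gradient law reach the target triangle exactly when they do not start on a line. This paper extends that criterion to rings of $n\ge3$ robots in any dimension $D\ge2$, for desired distances satisfying the strict polygon inequalities. Let the cameras be switched at random at the ticks of a Poisson clock, and let the distances be generic or the clock be slow. Then the desired distances are reached in the limit, with probability one, from every non-collinear formation that is not an undesired rest state. For generic distances the convergence is exponential and this region of attraction is exact. With constant gains almost every initial formation converges, but the exact criterion can fail for $n\ge4$. For the triangle no randomness is needed: the criterion holds for all bounded measurable gains under which each link is persistently sensed from either end.

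## I. Introduction

In distance-based formation control, each robot corrects its distances to a few neighbours using only their relative positions. Local stability of the standard gradient law is well understood [1]. It is much harder to say from which initial formations the robots reach the target.

An exact answer is known for the planar triangle with a fixed cyclic sensor graph, where the region of attraction consists of the non-collinear formations [2], [3]. Dörfler and Francis [4] derive this from an instability theorem for invariant manifolds, and they suggest switching topologies and larger formations as extensions. Cao et al. [5] treat a wider class of laws on the same fixed graph.

For larger undirected graphs, almost global results cover triangulated formations [6] and complete graphs in a lifted dimension [7], where one extra dimension removes all spurious minima [8]. For directed graphs with cycles there are obstructions to global stabilization [9] and criteria for local stability [10]. Directed rings with constant gains were studied by Park and Ahn [11]. To our knowledge, no exact region of attraction has been found for a ring of more than three robots, or for the triangle under arbitrary switching.

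The present paper keeps the gradient law of [4] and lets its gains depend on time. Under the strict polygon inequalities we prove the following.

- **Random sensing (Theorem IV.3, the main result).** For any $n$, with generic distances or a slow clock, every non-collinear formation that is not an undesired rest state converges almost surely. For generic distances this region is exact.
- **Switching on the triangle (Theorem IV.1).** The conclusion of [4] holds for all bounded persistent gains. This includes switching without dwell time among cyclic, acyclic and undirected topologies.
- **Constant gains (Theorem IV.2).** Convergence is almost global for any $n$, but the criterion of Theorem IV.3 can fail. This result uses standard tools and serves as a comparison.

Several ingredients have precedents. Sums of absolute errors are classical Lyapunov functions for compartmental systems [12]. The area of the triangle is used in [3], [5], and limiting equations come from [13]. Our exchange of two moves is a form of the Lie bracket argument for randomly switched flows [14], and Lemma IV.3 is a Lyapunov–Perron argument.

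Section II sets up the problem, Section III proves an instability theorem, and Section IV contains the global results. Section V concludes.

## II. The Formation Control Problem for a Ring of Robots

### A. The Setup

Consider $n\ge3$ robots with positions $z_k\in\mathbb R^D$, $D\ge2$, indexed modulo $n$. The links $e_k=z_{k+1}-z_k$ have lengths $\ell_k$, and a *formation* is a point $e$ of the link space $\{\sum_ke_k=0\}$. Throughout, the desired distances satisfy

$$0<d_k<\sum_{j\ne k}d_j .\tag{1}$$

Put $\psi_k=\ell_k^2-d_k^2$ and $f_k=\psi_ke_k$. Link $k$ is *correct* if $\ell_k=d_k$, *collapsed* if $\ell_k=0$, and *active* otherwise. These are its three *phases*. It is *stretched* if $\ell_k>d_k$. We use three sets:

- the target $\mathcal E$, where all links are correct;
- the line set $\mathcal N$ of collinear formations;
- the set $\mathcal S\supset\mathcal E$ of *stalled* formations, where no link is active.

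Two further conditions will be assumed only where stated.

**(N)** $\sum_k\epsilon_kd_k\neq0$ for all $\epsilon\in\{-1,1\}^n$.

**(G)** $\sum_k\epsilon_kd_k\neq0$ for all nonzero $\epsilon\in\{-1,0,1\}^n$.

Condition (N) says that $\mathcal E\cap\mathcal N=\emptyset$, and it follows from (1) when $n=3$. The generic condition (G) implies (N) and says that $\mathcal S\cap\mathcal N=\{0\}$.

We write $\chi_k$ for the $k$th unit vector of $\mathbb R^n$, and $\mathcal H=\{y\in\mathbb R^n:\sum_k y_k=0\}$.

### B. A Gradient Law with Time-Varying Gains

With measurable gains $a_k(t),b_k(t)\in[0,\bar a]$, the control law is

$$\dot z_k=a_kf_k-b_{k-1}f_{k-1}.\tag{2}$$

Thus robot $k$ senses link $k$ with gain $a_k$, and robot $k+1$ senses it with gain $b_k$. The system of [4] has $n=3$, $D=2$, $a_k=1$, $b_k=0$. The link dynamics are

$$\dot e_k=a_{k+1}f_{k+1}+b_{k-1}f_{k-1}-(a_k+b_k)f_k=:-(Bf)_k.\tag{3}$$

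Along a solution, each of the $D$ coordinates of $e$ solves the linear system

$$\dot y=-B(t)\operatorname{diag}(\psi_k(t))\,y,\qquad y\in\mathcal H.\tag{4}$$

Hence the span of the links has constant dimension (compare [15]), so $\mathcal N$ and its complement are invariant. Stalled formations are equilibria for all gains, so the complement of $\mathcal S$ is invariant too.

Fix $T,\delta>0$. A *round* is an interval of length at most $T$ on which $\int a_k\ge\delta$ for every $k$. When $n=3$ we require only $\int(a_k+b_k)\ge\delta$. The gains are *persistent* if every interval of length $T$ is a round.

*Random gains of rate $\mu$* are defined as follows. We set $b=0$ and divide time into *frames*, whose durations are independent and exponential with rate $\mu$. The vector $a$ is constant on each frame. Its values are independent of each other and of the durations, with a common law that gives positive probability to every $\chi_k$. A frame with $a=\chi_k$ is a *solo frame* of robot $k$. For example, in each frame every camera may fail independently with any fixed probability in $(0,1)$.

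### C. A Preliminary Stability Result

Define

$$m_k=|\ell_k-d_k|,\qquad E(e)=\sum_km_k .$$

Let $u_k=f_k/\|f_k\|$ for an active link, and $u_k=0$ otherwise.

**Theorem II.1.** *For all gains and almost all $t$,*

$$\dot E=-\sum_k\|f_k\|\Big[a_k\big(1-\langle u_k,u_{k-1}\rangle\big)+b_k\big(1-\langle u_k,u_{k+1}\rangle\big)\Big]\le0.\tag{5}$$

*Thus solutions of (3) are bounded and forward complete, and $E$ has a limit $E_\infty$. Under (N) there are $\rho>0$ and $\lambda<1$ such that, once $E\le\rho$, any $n$ consecutive rounds multiply $E$ by at most $\lambda$.*

*Proof.* The function $m_k$ is absolutely continuous, and $\dot m_k=\langle u_k,\dot e_k\rangle$ while link $k$ is active. At all other times $m_k\in\{0,d_k\}$, so its derivative vanishes almost everywhere on that set. Summing over $k$ and inserting (3) gives (5).

For small $\rho$ we have $\|f_k\|=h_km_k$, where $h_k=\ell_k(\ell_k+d_k)\in[h_0,h_1]$ and $h_0>0$. With $\gamma_k=|\cos\angle(e_k,e_{k+1})|$,

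$$\dot m_k\le-(a_k+b_k)h_km_k+\gamma_ka_{k+1}h_{k+1}m_{k+1}+\gamma_{k-1}b_{k-1}h_{k-1}m_{k-1}.$$

With equality, this is the forward equation of a particle on the links. It jumps from $k$ to $k-1$ at rate $a_kh_k$ and to $k+1$ at rate $b_kh_k$, and it survives a jump between $k$ and $k+1$ with probability $\gamma_k$. By comparison, $E$ is multiplied by at most the largest survival probability.

The speeds are $O(\rho)$. So by (N) and compactness there is a constant $\bar\gamma<1$ such that, for small $\rho$, one of the $\gamma_k$ stays below $\bar\gamma$ during all $n$ rounds. For $n=3$ all three do, and the particle jumps in the first round with probability at least $1-e^{-h_0\delta}$. For $n\ge4$, it makes exactly one jump in a given round, to the preceding link, with probability at least $h_0\delta e^{-2\bar ah_1T}$. Any $n$ such jumps in succession pass every corner. In both cases the survival probability is bounded away from one. ∎

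Under (N) and persistent gains, $E_\infty=0$ therefore implies exponential decay of $E$. The positions then converge exponentially, since $\|\dot z_k\|=O(E)$. The same holds almost surely for random gains. Indeed, by the law of large numbers, a positive fraction of the successive blocks of $n^2$ frames consist of $n$ cycles of solo frames with durations in $[1,2]$.

## III. An Instability Theorem for Randomly Switched Rings

### A. The Notion of an Inert Formation

We first describe the motions that keep $E$ constant. Put

$$I_k=a_{k+1}\|f_{k+1}\|+b_{k-1}\|f_{k-1}\|,\qquad O_k=(a_k+b_k)\|f_k\|.$$

**Lemma III.1.** *Let $E$ be constant on a time interval. Then, almost everywhere on it,*

$$a_kf_k\ne0\Rightarrow u_{k-1}=u_k,\qquad b_kf_k\ne0\Rightarrow u_{k+1}=u_k,\qquad \dot m_k=I_k-O_k.\tag{6}$$

*A link can change phase only in the order correct, active, collapsed. While it is active, $u_k$ and the sign of $\psi_k$ are constant.*

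*Proof.* The implications follow from (5). They give $\dot e_k=(I_k-O_k)u_k$, with $I_k=0$ where $u_k=0$. This proves (6) and shows that an active link keeps its direction.

On a level set of $E$ we have $O_k\le K\min(m_k,\ell_k)$ for some $K$. Thus $\dot m_k\ge-Km_k$, so a positive error stays positive. When $\ell_k<d_k$ we also have $\dot\ell_k\le K\ell_k$, so a collapsed link stays collapsed. ∎

A formation is *aligned* if all links are active and all $u_k$ equal one vector $u$. Then $e_k=x_ku$, where $x_k=\sigma_k\ell_k$ and $\sigma_k=\operatorname{sign}\psi_k$. Since $\sum_kx_k=0$,

$$E=-\sum_k\sigma_kd_k.\tag{7}$$

At least two of the $x_k$ are negative. Indeed, if only $x_i$ were, then $d_i>\ell_i=\sum_{k\ne i}\ell_k>\sum_{k\ne i}d_k$, contrary to (1).

A *word* is a finite sequence of solo frames with prescribed durations. A formation is *inert* if no word started there lowers $E$. Words take inert formations to inert formations.

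**Lemma III.2.** *Every inert $p\notin\mathcal S$ is taken to an aligned formation by some word. Every word takes an aligned inert formation to an aligned formation with the same $u$ and $\sigma$.*

*Proof.* Let the robots move one at a time for $2n+1$ full cycles. There are at most $2n$ phase changes, so one cycle has none in its interior. Some link is active during that cycle, and (6) carries its direction around the ring.

The second statement could fail only through a collapse. A collapse is permanent, which contradicts the first statement applied to the resulting formation. ∎

In particular, inert formations outside $\mathcal S$ are collinear, and by (7) the function $E$ takes finitely many values on them.

### B. An Instability Result

Near an aligned formation $x$, the coordinates normal to the line solve (4). Their effect on $E$ is measured by

$$Q(y)=\sum_ky_k^2/x_k,\qquad y\in\mathcal H.$$

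**Lemma III.3.** *Let $x$ be aligned and inert, and let $(x,y)$ evolve under words by (3) and (4). Then $Q$ never increases. If $y\notin\mathbb Rx$, suitable words make $Q$ arbitrarily negative.*

*Proof.* Put $\theta_k=y_k/x_k$. A solo frame of robot $k$ leaves $\theta_k$ unchanged and acts by

$$x\mapsto x+\varepsilon v_k,\qquad y\mapsto y+\varepsilon\theta_kv_k,\qquad v_k=\chi_{k-1}-\chi_k.$$

Every size $\varepsilon\in(0,m_k)$ is attained by some duration. The resulting change of $Q$ is

$$-\frac{\varepsilon x_{k-1}}{x_{k-1}+\varepsilon}(\theta_k-\theta_{k-1})^2.\tag{8}$$

This is nonpositive, because $x_{k-1}$ keeps its sign by Lemma III.2.

*Step 1: a subspace.* Move each robot once by the same $\varepsilon<\min_km_k$. This loop returns to $x$ and acts on $y$ by a linear map $L_x$ that fixes $x$. Both $Q$ and $L_x$ descend to $\mathcal H/\mathbb Rx$. By (8), the loop preserves $Q(y)$ only if all $\theta_k$ agree. Hence, on the quotient,

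$$Q(L_xy)\le Q(y)-\kappa\|y\|^2\quad\text{for some }\kappa>0.$$

Under repeated loops, either $Q$ stays nonnegative and $L_x^jy\to0$ in the quotient, or $Q\to-\infty$.

Let $W(x)$ be the set of $y$ for which $Q\ge0$ after every word. Equivalently, every word followed by repeated loops at its endpoint sends $y$ to zero in the quotient. So $W(x)$ is a subspace containing $x$, and it suffices to prove $W(x)=\mathbb Rx$.

*Step 2: exchanging two moves.* Suppose $\dim W(x)\ge2$. A word from $x$ to $x'$ maps $W(x)$ injectively into $W(x')$. Replace $x$ by a reachable point at which $\dim W$ is largest, so that all these maps are onto. A small move of robot $k+1$ changes $x_k+x_{k-1}$, so we may also assume that these $n$ sums are nonzero.

Take $y\in W(x)$ and $k$ with $\theta_k\ne\theta_{k-1}$. Move robots $k$ and $k-1$ by a small $\varepsilon$, in each of the two orders. Both words end at the same $x'$, and the two images of $y$ differ by

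$$\frac{\varepsilon^2(\theta_k-\theta_{k-1})}{x_{k-1}+\varepsilon}\,v_{k-1}.$$

Thus $v_{k-1}\in W(x')$. As $\varepsilon\to0$, the map taking $W(x)$ onto $W(x')$ tends to the identity, so $v_{k-1}\in W(x)$.

For $y=v_{k-1}$ we have $\theta_{k-1}\ne\theta_{k-2}$, since $x_{k-1}+x_{k-2}\ne0$. Repeating the argument puts every $v_j$ in $W(x)$, so $W(x)=\mathcal H$. But $Q(\chi_i-\chi_j)<0$ for two indices with $x_i,x_j<0$, a contradiction. ∎

**Theorem III.1.** *For random gains of any rate and every $e(0)\notin\mathcal N$, almost surely all limit points of $e(t)$ are stalled.*

*Proof.* For each $p\notin\mathcal S$ we find a ball $U$ about $p$, a level $c$, and $\eta>0$ such that

$$\Pr(E_\infty<c)\ge\eta\quad\text{for every start in }U\setminus\mathcal N.\tag{9}$$

If $p$ is not inert, some word lowers $E$. By continuity, (9) then holds for a small $U$ with $c=\inf_UE$.

If $p$ is inert, take $c=E(p)$. Should (9) fail for all $U$ and $\eta$, there are non-collinear $q^j\to p$ for which the probability tends to zero. Regard $q^j$ as an $n\times D$ matrix. Orthogonal changes of coordinates do not affect the dynamics. So, by the singular value decomposition, we may write $q^j=(x^j,Y^j)$ and $p=(x,0)$. Here $x^j\to x\ne0$, the columns of $Y^j$ are orthogonal to $x^j$, and $0<r_j:=\|Y^j\|\to0$. Along a subsequence $Y^j/r_j\to Y$, and some column of $Y$ is not in $\mathbb Rx$.

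By Lemmas III.2 and III.3, some word takes $p$ to an aligned formation and makes the sum of $Q$ over the evolved columns of $Y$ negative. This remains true, with the same $\sigma$, on a compact neighbourhood of its durations. Orient the first axis along $u$.

Apply such a word to $q^j$ and write the final links as $(x_k,Y_k)$. For large $j$, equation (7) and $\sum_kx_k=0$ give

$$E-c=\sum_k(\sigma_k\ell_k-x_k)=\sum_k\frac{\|Y_k\|^2}{\sigma_k\ell_k+x_k}.$$

The columns of $Y^j/r_j$ evolve by (4), whose coefficients converge uniformly as $j\to\infty$. Hence $(E-c)/r_j^2$ converges to half the negative sum above, uniformly over the neighbourhood. These words have a fixed positive probability, a contradiction. This proves (9).

Let $U'$ be the closed ball with half the radius of $U$. Speeds are bounded and frame durations are memoryless. So whenever $e(t)\in U'$, the next frame starts inside $U$ with conditional probability bounded below. Apply Lévy's zero–one law [16] at the first visits to $U'$ after times $1,2,\dots$. It shows that $E_\infty<c$ almost surely on the event that $U'$ is visited at arbitrarily late times.

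The interiors of countably many balls $U'$ cover the non-inert formations. The same is true, for each of the finitely many levels, of the inert formations outside $\mathcal S$ on that level. A limit point in any of these sets would give $E_\infty\ge c$ for a ball covering it. This has probability zero. ∎

## IV. Global Stability Analysis of the Ring

### A. The Triangle under Arbitrary Switching

**Theorem IV.1.** *Let $n=3$ and let the gains be persistent. Then $e(t)\to\mathcal E$ if and only if $e(0)\notin\mathcal N$. In that case the positions converge exponentially.*

*Proof.* Collinear formations stay collinear, so they stay away from $\mathcal E$. Let $e(0)\notin\mathcal N$. By Theorem II.1 it suffices to exclude $E_\infty>0$.

Put $g_k=a_k+b_k$. By (3), $A=\|e_1\wedge e_2\|$ satisfies $\dot A=-A\sum_kg_k\psi_k$. The function $\log A-\sum_k\log\max(\ell_k,d_k)$ is bounded above, and its derivative is

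$$G=-\sum_kg_k\psi_k-\frac d{dt}\sum_k\log\max(\ell_k,d_k).$$

Hence there are $t_j\to\infty$ with $\limsup_j\int_{t_j}^{t_j+7T}G\le0$.

Shift time by $t_j$. Along a subsequence the gains converge weak-$*$ and the solutions converge locally uniformly. Since (3) is linear in the gains, the limit is a solution on all of $\mathbb R$. It has persistent gains, $E\equiv E_\infty>0$, and

$$\int_0^{7T}G\,dt\le0.\tag{10}$$

We now work with this limit. If it is stalled, some link is collapsed and $G=\sum_kg_k|\psi_k|$, which contradicts (10). So it is never stalled.

By Lemma III.1 the phases are constant for very negative times. There, by persistence and (6), each active link has an active neighbour with the same direction. Thus at least two links are active, and all active links share a direction $u$. If the third link becomes active later, (6) gives it the direction $u$ too. At all times, therefore, all links are parallel to $u$ and every active link has $u_k=u$.

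At most one link is stretched. If links 1 and 2 were, then $e_3=-(\ell_1+\ell_2)u$ would be stretched by (1), and $u_3=-u$.

If link 3, say, is stretched, then $\ell_3=\ell_1+\ell_2$. Otherwise another link, say $e_2$, is a positive multiple of $u$. It is not stretched and $u_2\neq-u$, so it is correct. Then $\ell_1=\ell_3+d_2>d_1$, which gives a second stretched link.

Almost everywhere on the set of times with no stretched link, $G=\sum_kg_k|\psi_k|$. When link 3 is stretched, (6) gives $\dot\ell_3=I_3-g_3\psi_3\ell_3$, with $I_3\le g_1|\psi_1|\ell_1+g_2|\psi_2|\ell_2$. Consequently

$$G\ge\frac{g_1|\psi_1|\ell_2+g_2|\psi_2|\ell_1}{\ell_3}.\tag{11}$$

So $G\ge0$ almost everywhere.

There are at most six phase changes, so $[0,7T]$ contains a round with constant phases. In this round two links are active, and one of them, say link 1, is not stretched. If no link is stretched, then $\int G\geq\int g_1|\psi_1|>0$. If link 3 is stretched, the first term in (11) has a positive integral unless link 2 is collapsed, and in that case the second term does. This contradicts (10). ∎

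### B. Rings with Constant Gains

**Theorem IV.2.** *Let $n\ge3$ and let $a_k>0$ and $b_k\ge0$ be constant.*

*(a) $e(t)$ converges to a point of $\mathcal E$ for Lebesgue-almost every $e(0)$.*

*(b) It does so whenever the initial positions are affinely independent, which requires $D\ge n-1$.*

*(c) If $n\ge4$ and some $n-1$ of the $d_k$ satisfy the strict polygon inequalities, then some $e(0)\notin\mathcal N\cup\mathcal S$ does not converge to $\mathcal E$.*

*Proof.* The matrix $B$ is irreducible, with zero column sums and nonpositive off-diagonal entries. So $Br=0$ for a positive vector $r$. The matrix $M=B\operatorname{diag}(r_k)$ has zero row and column sums, and its symmetric part is positive definite on $\mathcal H$. In the link space,

$$\dot e=-M\nabla V,\qquad V=\sum_k\psi_k^2/(4r_k).$$

Thus $\dot V\le-\kappa\|\nabla V\|\|\dot e\|$ for some $\kappa>0$, and $\dot V=0$ only if $\dot e=0$. For analytic $V$, a bounded curve with these properties converges to a point [17, Thm. 2.2].

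At an equilibrium all $f_k/r_k$ agree, so the formation is aligned or stalled. If it is not in $\mathcal E$, there are two linearly dependent links $e_i,e_j$ with $\psi_i<0$ and $\psi_j\le0$. Choose a unit vector $\nu$ normal to both. The Hessian form

$$\sum_k\big(\psi_k\|\xi_k\|^2+2\langle e_k,\xi_k\rangle^2\big)/r_k$$

is negative at $\xi=(\chi_i-\chi_j)\otimes\nu$. Likewise, $\sum_k\psi_ky_k^2/r_k$ is negative at $y=\chi_i-\chi_j$.

Let $S$ be the symmetric operator of either form $q$. Along $\dot y=-MSy$ we have $\dot q=-2\langle Sy,MSy\rangle\le-\kappa'|q|$ with $\kappa'>0$. Hence a negative value of $q$ gives an eigenvalue of $-MS$ with positive real part. Reversing time, a positive value gives one with negative real part.

(a) Every equilibrium outside $\mathcal E$ has an unstable eigenvalue. By the center-stable manifold theorem [18, Thm. III.7], the solutions that remain in a small neighbourhood of it lie in a submanifold of positive codimension. Countably many such neighbourhoods cover these equilibria. The preimages of the submanifolds under the flow at integer times form a null set.

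(b) The coordinates of $e(t)$ span all solutions of (4), so all solutions of (4) are bounded. Suppose the limit of $e(t)$ is not in $\mathcal E$. Then the matrix of (4) converges to a matrix $L$ with an unstable eigenvalue. Choose $\beta>0$ so that $L-\beta I$ is hyperbolic and unstable. There is a symmetric $P$, with a positive direction, such that $P(L-\beta I)+(L-\beta I)^TP\succ0$. For large $t$ this gives $\frac d{dt}y^TPy\ge2\beta y^TPy$ along (4), so some solution is unbounded, a contradiction.

(c) There is a non-collinear stalled formation with exactly one collapsed link. Its Hessian is positive at $(\chi_j-\chi_l)\otimes e_j$ for two correct links $j,l$. The stable manifold theorem gives a nonconstant solution converging to it. This solution is neither stalled nor collinear. ∎

### C. Instability of the Stalled Formations

For random gains it remains to rule out convergence to $\mathcal S\setminus\mathcal E$. From now on $b=0$. The *travel* of a solution is $\int\sum_k\|\dot z_k\|\,dt$.

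Let $p$ be stalled, and let $C$ be the set of its collapsed links. Put $P_k=I$ for $k\in C$. For $k\notin C$ put $P_k=\hat p_k\hat p_k^T$, where a hat denotes normalization. A product of orthogonal projections has norm one only if they fix a common unit vector. Hence

$$\gamma(p):=\max_k\|P_kP_{k+1}\cdots P_{k+n-1}\|<1\qquad\text{if }p\notin\mathcal N.\tag{12}$$

**Lemma IV.1.** *Suppose all limit points of a solution are stalled and non-collinear, with the same set $C$. Then its travel is finite.*

*Proof.* By compactness, $\gamma(p)\le\gamma<1$ on the limit set. Suppose the travel is infinite, and fix a small $\varepsilon>0$. Choose intervals $[s_j,t_j]$ with $s_j\to\infty$, each of travel $\varepsilon$, such that $e(s_j)\to p$. On these intervals $\|e_k-p_k\|\le2\varepsilon$ for large $j$. For a matrix $R$ with $\|R\|\le1$, put $F_k(R)=\int_{s_j}^{t_j}a_k\|Rf_k\|\,dt$. We claim that

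$$F_k(R)\le F_{k+1}(RP_k)+K\varepsilon^2+o(1)\qquad(j\to\infty),\tag{13}$$

with $K$ independent of $\varepsilon$.

For $k\in C$ we have $\psi_k<0$, so $\frac d{dt}\|Re_k\|\ge a_k\|Rf_k\|-a_{k+1}\|Rf_{k+1}\|$. Integrating and using $e_k\to0$ gives (13).

For $k\notin C$ we have $\dot m_k\le a_{k+1}|\langle\hat e_k,f_{k+1}\rangle|-a_k\|f_k\|$, with $m_k\to0$ and $\hat e_k=\hat p_k+O(\varepsilon)$. Therefore

$$F_k(I)\le F_{k+1}(P_k)+O(\varepsilon^2)+o(1),\qquad F_k(R)\le\|R\hat p_k\|F_k(I)+O(\varepsilon^2).$$

Since $\|R\hat p_k\|F_{k+1}(P_k)=F_{k+1}(RP_k)$, (13) follows again.

Applying (13) around the ring gives $F_k(I)\le\gamma F_k(I)+nK\varepsilon^2+o(1)$. Summing over $k$ yields $(1-\gamma)\varepsilon\le n^2K\varepsilon^2$, which is false for small $\varepsilon$. ∎

For a slow clock, finite travel needs no geometric assumption.

**Lemma IV.2.** *For random gains of rate $\mu\le d_i^2$, the travel is almost surely finite on the event $\ell_i\to0$.*

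*Proof.* Let frame $j$ start at $t_j$, let $\mathcal F_j$ be generated by the earlier frames, and put $X_j=\int_{t_j}^{t_{j+1}}\ell_i\,dt$. Since the duration is exponential,

$$\mathbb E[\ell_i(t_{j+1})\mid\mathcal F_j]=\mu\,\mathbb E[X_j\mid\mathcal F_j].$$

In a solo frame of robot $i$ we have $\dot\ell_i=\ell_i(d_i^2-\ell_i^2)$. From a value $\ell\in(0,d_i/2)$, the length reaches $d_i/2$ within time $d_i^{-2}\log(d_i/\ell)$. The frame lasts that long with probability at least $\ell/d_i$. A length of at least $d_i/2$ remains so during the frame. As $\ell_i$ is bounded, there is $\kappa>0$ with

$$\Pr\big(\ell_i(t_{j+2})\ge d_i/2\mid\mathcal F_j\big)\ge\kappa\,\mathbb E[X_j\mid\mathcal F_j].$$

Apply the conditional Borel–Cantelli lemma [16] to even and odd $j$ separately. On the event $\ell_i\to0$ it gives $\sum_j\mathbb E[X_j\mid\mathcal F_j]<\infty$, and hence $\sum_jX_j<\infty$, almost surely. So robot $i$ has finite travel. The inequality $\dot m_k\le\|\dot z_{k+1}\|-\|\dot z_k\|$ passes this property around the ring. ∎

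The next lemma shows that a solution trapped near a stalled formation leaves no freedom to the robots in $C$.

**Lemma IV.3.** *For every non-collinear stalled $p$ there is $\varepsilon(p)>0$ with the following property. Let $z,z'$ solve (2) on $[0,\infty)$ with the same gains, where $\int_0^\infty a_k=\infty$ for all $k$. Suppose both start with links within $\varepsilon(p)$ of $p$ and have travel at most $\varepsilon(p)$. If $z_k(0)=z_k'(0)$ for all $k\notin C$, then $z=z'$.*

*Proof.* Write $\varepsilon=\varepsilon(p)$, $w=z'-z$, $\Delta_k=w_{k+1}-w_k$, and $S=\sup_{t,k}\|w_k(t)\|<\infty$. Then

$$\dot w_k=a_k\big(\psi_k'\Delta_k+\langle e_k+e_k',\Delta_k\rangle e_k\big).\tag{14}$$

For $k\in C$ this reads $\dot w_k=a_kd_k^2\big(w_k-w_{k+1}+O(\varepsilon S)\big)$. Since $w_k$ is bounded,

$$w_k(t)=\int_t^\infty d_k^2a_k(s)\,e^{-d_k^2\int_t^sa_k}\,w_{k+1}(s)\,ds+O(\varepsilon S).$$

The kernel is a probability density.

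For $k\notin C$, the bound on travel gives $\int a_k|\psi_k'|=O(\varepsilon)$ and $\int\|\frac d{dt}\hat e_k\|=O(\varepsilon)$. By (14) and $w_k(0)=0$, the component of $w_k$ normal to $e_k$ stays $O(\varepsilon S)$. The component $\zeta=\langle\hat e_k,w_k\rangle$ starts at zero and satisfies

$$\dot\zeta=2d_k^2a_k\big(\langle\hat p_k,w_{k+1}\rangle-\zeta+O(\varepsilon S)\big)+\omega,\qquad\int|\omega|=O(\varepsilon S).$$

Let $\mathcal K_k$ be the closed convex hull of $0$ and the values of $w_k$. In both cases, variation of constants shows that $\mathcal K_k$ lies within $O(\varepsilon S)$ of $P_k\mathcal K_{k+1}$. Going around the ring and using (12), we obtain $S\le\gamma(p)S+O(\varepsilon S)$. For small $\varepsilon$ this forces $S=0$. ∎

We can now prove the main result.

**Theorem IV.3.** *Let $n\ge3$ and $D\ge2$, let (1) hold, and let the gains be random with rate $\mu$. Assume that (G) holds or that $\mu\le\min_kd_k^2$. Then $e(t)\to\mathcal E$ almost surely for every initial formation*

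$$e(0)\notin\mathcal N\cup(\mathcal S\setminus\mathcal E).$$

*This includes every non-collinear formation in which no two neighbours are collocated. If (N) also holds, as it does under (G), then the positions almost surely converge exponentially, and no other initial formation converges to $\mathcal E$.*

*Proof.* We may assume $e(0)\notin\mathcal N\cup\mathcal S$. By Theorem III.1 the limit set almost surely lies in $\mathcal S$. It is connected, so all its points have the same set $C$ of collapsed links. The set $C$ does not contain all links, because $E$ is nonincreasing and has a strict local maximum at $e=0$.

We must show that each nonempty proper $C$ occurs with probability zero. Fix such a $C$ and an index $i\in C$. On the corresponding event the travel is almost surely finite, by Lemma IV.1 under (G) and by Lemma IV.2 otherwise. So the positions converge.

*Step 1: the limit is not collinear.* Suppose it lies on a line, and let $\nu$ be any normal to that line. Then $w_k=\langle\nu,z_k-z_k(\infty)\rangle$ tends to zero and solves $\dot w_k=a_k\psi_k(w_{k+1}-w_k)$. Let $S_k=\sup_{s\ge t}|w_k(s)|$ and $S=\max_kS_k$, where $t$ is large.

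For $k\notin C$, finite travel gives $S_k\le2S\int_t^\infty a_k|\psi_k|\le S/2$. For $k\in C$ we have $\psi_k<0$, and integrating backward from infinity gives $S_k\le S_{k+1}$. Since $C$ is proper, $S\le S/2$, so $S=0$. Thus $e(t)\in\mathcal N$, which is impossible.

*Step 2: robot $i$ moves alone infinitely often.* Call a frame *useful* if it is a solo frame of robot $i$ and $f_i\ne0$ at its start. At the start of any frame some $f_k$ is nonzero. With conditional probability bounded below, the next frames are solo frames of robots $k,k-1,\dots,i$.

In its solo frame, a robot $l$ with $f_l\neq0$ moves strictly monotonically along a line. So $f_{l-1}$ vanishes at the end of that frame for at most three durations. The last frame of the sequence is therefore almost surely useful. By the conditional Borel–Cantelli lemma, there are almost surely infinitely many useful frames.

*Step 3: at most one duration leads into a trap.* Cover the non-collinear stalled formations with collapsed set $C$ by countably many open balls of radius $\varepsilon(p)$, centred at such formations $p$. For each centre $p$ and each $j$, let $A_{p,j}$ be the event that:

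- frame $j$ is useful;
- at its end the formation lies in the ball about $p$;
- the remaining travel is at most $\varepsilon(p)$.

Condition on all gain vectors and on all durations except that of frame $j$. Almost surely $\int a_k=\infty$ for every $k$. At the end of a useful frame, different durations give different positions of robot $i$ and the same positions of all other robots. The subsequent gains agree after a time shift. By Lemma IV.3, at most one duration produces $A_{p,j}$, so $\Pr(A_{p,j})=0$.

By Steps 1 and 2, the event under study lies in the countable union of the $A_{p,j}$, up to a null set. Hence $C=\emptyset$ almost surely.

Under (N), the exponential rate follows from Theorem II.1 and the paragraph after it. Formations in $\mathcal N$ stay a positive distance from $\mathcal E$, and those in $\mathcal S\setminus\mathcal E$ never move. ∎

We close with three comments on the scope of these results.

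(i) Theorem IV.1 also covers laws in which $\psi_k$ is multiplied by a positive, locally Lipschitz function of $\ell_k\in[0,\infty)$. Along a solution, that factor can be absorbed into the gains.

(ii) For $n\ge4$ a ring is not rigid. The target prescribes the $n$ distances, and the limiting polygon depends on the initial formation and on the gains.

(iii) Equal distances are covered by Theorem IV.3 when the clock is slow. When (G) fails and $\mu>\min_kd_k^2$, Theorem III.1 still applies, but we have not excluded convergence to collinear stalled formations with a collapsed link.

## V. Conclusion

On a ring, the sum of the absolute distance errors is a Lyapunov function for every sensing schedule. For the triangle, this leads to the non-collinearity criterion under all persistent schedules. For larger rings, constant gains can leave further exceptional initial formations. Random switching removes them when the distances are generic or the clock is slow, so that only collinear formations and undesired rest states can fail to converge.
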